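# THE LEAST BIAS OF RANGE PRESERVING DISTRIBUTION FUNCTION ESTIMATORS NEAR AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Reflection lowers the boundary bias of the kernel distribution function estimator to the second power of the bandwidth $h$ and keeps the estimate in $[0,1]$. We determine how much further the bias can be lowered by any estimator, linear or not, that never exceeds 1 and obeys a variance bound of the same form. Let the density $f$ be Hölder smooth of order $\beta>1$ near the endpoint 1, with $|f'(1)|\le L$, and let $h\asymp n^{-\kappa}$ with $1/(2\beta)<\kappa<1/2$. For $t\le h$, the variance at $1-t$ is required to be at most $t^2(\Lambda+\alpha f(1)/h)/n$, with $\alpha>0$ fixed. For $\Lambda$ between a large constant and $O(1/h)$, the least worst-case bias on $[1-h,1]$ has exact order $h^{\beta+1}+1/(\Lambda^2n\log n)$. The second term is caused by the range restriction. If $\kappa>1/(\beta+1)$ and $\Lambda\to\infty$ more slowly than every power of $n$, the least bias is asymptotic to
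$$\frac{32}{81e}\,\frac{\beta}{\beta-1}\,\frac{L^2}{\Lambda^2\,n\log n}.$$
For $h\asymp n^{-1/3}$ and every $\beta>4$, the best order compatible with the worst-case variance of the reflection estimator is $h^5/\log n$.

2020 *Mathematics Subject Classification.* 62G05, 62G20, 62C20.

*Key words and phrases.* Boundary effects, Bias reduction, Distribution function, Range preserving estimator, Minimax lower bound.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ with density $f$ on $[0,1]$. Given a symmetric probability density $k$ on $[-1,1]$ with distribution function $K$, the estimator of Nadaraya [12] is $n^{-1}\sum_iK((x-X_i)/h)$. For smooth $F$ its bias is $O(h^2)$ in the interior, but it is of order $h$ near the right endpoint when $f(1)\ne0$.

Almi and Sayah [1] proposed two corrections on the region $[1-h,1]$. The first subtracts an estimate of the bias and can leave $[0,1]$. The second builds on the generalized reflection of Koláček and Karunamuni [9]. At $x=1-ch$ it is
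$$\hat F_n(x)=\frac1n\sum_{i=1}^n\left\{K\Big(\frac{x-g(X_i)}h\Big)+K\Big(\frac{x-2+g(X_i)}h\Big)\right\},\tag{1.1}$$
where $g(y)=y-y(1-y)^2\int_c^1K$. This estimator has bias $O(h^2)$ and takes its values in $[0,1]$. As we verify in Section 3, it also satisfies
$$n\operatorname{Var}\hat F_n(1-t)\le Ct^2\Big(1+\frac{f(1)}h\Big),\qquad0\le t\le h.\tag{1.2}$$
The empirical distribution function is unbiased and has the right range, but its variance is about $f(1)t/n$, which violates (1.2) for small $t$. Signed kernels give bias of any order together with (1.2), but they lose the range. We ask how small the bias can be when both the range and the variance are kept.

The literature on boundary correction consists mostly of constructions. Tenreiro [15] studies boundary kernels for distribution functions. For densities, Jones and Foster [8], Zhang, Karunamuni and Jones [17] and Hall and Park [6] give corrections that respect the sign, and Mynbaev and Martins-Filho [11] obtain higher orders by extending the density.

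On the negative side, Rosenblatt [14] and Hoeffding [7] proved that certain exactly unbiased estimators with restricted range do not exist. Quantitative bias–variance bounds for general estimators are due to Low [10] and Derumigny and Schmidt-Hieber [5]. These bounds do not use the range. In our problem an argument of their type gives $h^{\beta+1}$, which signed kernels attain.

We show that the range restriction adds a term $1/(\Lambda^2n\log n)$, where $\Lambda$ is the variance allowance at densities that vanish at the endpoint. The order of this term does not improve with smoothness. When $\Lambda$ grows slowly we also find its exact constant. To our knowledge, neither the order nor the constant was known. For $h\asymp n^{-1/3}$, the order of bandwidth derived in [1], the bias $h^2$ of (1.1) can be improved to the following orders and no further:

- $h^3/\log n$, if the variance must not exceed that of (1.1) at any density. Here $\beta>2$, and the densities are bounded below by a fixed multiple of $1-x$ near 1.
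- $h^5/\log n$, if only worst-case variances are compared. Here $\beta>4$.

Several ingredients are borrowed. The scale $(n\log n)^{-1/2}$ for densities that vanish linearly goes back to Woodroofe [16]. Transferring moment constraints through likelihood ratios is the method of [2] and [5]. Our inequality uses three densities and the sign of the estimator. Triangular weights are known to be optimal at a boundary for mean squared error [4]. The upper bound uses Stein's equation [3].

Section 2 contains the assumptions, the lower bound and the matching estimator. Section 3 compares the results with (1.1), and Section 4 concludes.

## 2. ASSUMPTIONS AND MAIN RESULTS

We measure distances from the endpoint and write
$$S_i=1-X_i,\quad p(s)=f(1-s),\quad G(t)=1-F(1-t),\quad a=p(0),\quad b=p'(0).$$
Fix $\beta>1$, positive constants $L,M,\alpha$, and $0<\delta<1$ with $L\delta\le1$. Put $m=\lceil\beta\rceil-1$. We use the following assumptions.

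- $A_1$: $f$ belongs to the class $\Sigma$ of densities on $[0,1]$ for which $p\in C^m[0,\delta]$, $|b|\le L$, and $|p^{(m)}(s)-p^{(m)}(s')|\le M|s-s'|^{\beta-m}$ on $[0,\delta]$.
- $A_2$: $h\asymp n^{-\kappa}$ with $1/(2\beta)<\kappa<1/2$, and $0<\Lambda=\Lambda_n\le\sqrt n$.

Let $\Sigma_0\subset\Sigma$ be the subclass on which $p(s)\ge Ls/2$ for $s\le\delta$. The variance condition on an estimator $T$ of $F$ is
$$n\operatorname{Var}_fT(1-t)\le t^2\Big(\Lambda+\frac{\alpha f(1)}h\Big),\qquad0\le t\le h.\tag{2.1}$$
The *maximal bias* of $T$ over a class is the supremum of $|E_fT(x)-F(x)|$ over $f$ in the class and $x\in[1-h,1]$. We call $T$ *proper* if it is nondecreasing, right continuous and $[0,1]$-valued on $[1-h,1]$, with $T(1)=1$. We work with $U(t)=1-T(1-t)$, which estimates $G(t)$. Thus $T\le1$ means $U\ge0$.

**Remark 2.1.** *For $f\in\Sigma$, the Taylor polynomial $P$ of $p$ at 0 of degree $m$ satisfies $|p(s)-P(s)|\le Ms^\beta$ on $[0,\delta]$. Hence $\int_0^\delta|P|\le1+M$, and the coefficients of $P$ are bounded uniformly over $\Sigma$. With $\beta'=\min(\beta,2)$, there is therefore a constant $C_0$ such that*
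$$a\le C_0,\qquad|p(s)-a|\le C_0s,\qquad|p(s)-a-bs|\le C_0s^{\beta'},\qquad 0\le s\le\delta.\tag{2.2}$$

### 2.1. Lower Bound for All Range Preserving Estimators.

**Theorem 2.1.** *Assume $A_2$ and $\Lambda\to\infty$. If $T\le1$ satisfies (2.1) for all $f\in\Sigma_0$, then its maximal bias over $\Sigma_0$ is at least*
$$(1-o(1))\,\frac{32L^2}{81e\,\Lambda^2\,n\{(1-1/\beta)\log n+\log\Lambda\}},\tag{2.3}$$
*where $o(1)$ does not depend on $T$.*

*Proof.* Put
$$\ell=(1-1/\beta)\log n+\log\Lambda,\qquad\theta=\sqrt{\frac L{n\ell}},\qquad\tau=\frac{8\theta}{9\sqrt e\,\Lambda},\qquad\lambda=\frac\theta{3L\tau}=\frac{3\sqrt e\,\Lambda}{8L}.$$
Then (2.3) equals $(1-o(1))L\tau^2/2$. Also $\tau=o(\theta)$ and $\theta=o(h)$.

*Step 1: three densities.* Fix $\phi\in C^\infty[0,\infty)$ with $|\phi|\le1$, $\phi=1$ on $[0,1]$, $\phi=0$ on $[4,\infty)$ and $\int\phi=0$. Let $p_0$ be the density that equals $Ls$ on $[0,\delta]$ and is constant on $(\delta,1]$. Define
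$$p_j(s)=p_0(s)+j\theta\phi(s/H)=p_0(s)\{1+jy(s)\},\qquad y(s)=\frac{\theta\phi(s/H)}{Ls},\qquad j=0,1,2.$$
Here $H=C\theta^{1/\beta}$, with $C$ large enough for the Hölder condition to hold. For $s\ge H$ we have $|y(s)|\le y_0:=\theta/(LH)\to0$. So for large $n$ we have $y\ge-1/4$, and the three densities belong to $\Sigma_0$.

Write $E_j$ for expectation under $p_j$, and set
$$Y_i=y(S_i),\qquad V_i=\frac{Y_i^2}{1+2Y_i},\qquad R_j=\prod_{i=1}^n(1+jY_i),\qquad D=\frac{R_1^2}{R_2}=\prod_{i=1}^n(1+V_i).$$
Under $p_0$, the variable $Y=Y_1$ has density $\theta^2/(Ly^3)=1/(n\ell y^3)$ on $(y_0,\infty)$. Moreover $E_0Y=0$ and $nE_0[Y^2;Y\le y_0]=O(1/\ell)$. Writing $V=V_1$, we get for each fixed $N\ge1$
$$nE_0V=O(1),\qquad nE_0[V^2;Y\le N]\le\frac{C_N}\ell,\qquad nE_0[1+V;Y>\lambda]=O\Big(\frac1{\ell\lambda}\Big).\tag{2.4}$$
Since $(1+y)/(y(1+2y))=1/y-1/(1+2y)$, we also get
$$nE_0[(1+Y)V;Y\le\lambda]=\frac{\log(1/y_0)+\frac12\log\lambda+O(1)}\ell\longrightarrow\frac12.\tag{2.5}$$

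*Step 2: an inequality for nonnegative statistics.* Let $U=U(\tau)\ge0$. Where $D>\sqrt\lambda$, use $R_1\le\lambda+(R_1-\lambda)_+$. Elsewhere, use $R_1\le\lambda^{1/4}\sqrt{R_2}$. Since $E_1U=E_0[UR_1]$, two applications of the Cauchy–Schwarz inequality give
$$E_1U\le\lambda E_0U+\sqrt{J\,E_2U^2}+\lambda^{1/4}\sqrt{E_0U\,E_2U},\tag{2.6}$$
where
$$J=E_0\big[D\,(1-\lambda/R_1)_+^2\,;\,D>\sqrt\lambda\,\big].$$

*Step 3: the size of $J$.* We claim that
$$J\le(1+o(1))\frac{\sqrt e}{6\ell\lambda}.\tag{2.7}$$
Fix $N\ge1$. Let $J_0$ and $J_1$ be the contributions to $J$ from $\{\max_iY_i\le N\}$ and from its complement.

On $\{Y\le N\}$ we have $0\le V\le N$, so $(1+V)^r\le1+rV+(1+N)^rV^2$ for every integer $r\ge1$. Take the largest $r$ with $(1+N)^r\le\ell$. By independence and (2.4),
$$J_0\le\lambda^{-(r-1)/2}E_0[D^r;\max_iY_i\le N]\le\lambda^{-(r-1)/2}e^{Cr+C_N}.$$
Since $\ell<(1+N)^{r+1}$, $r\to\infty$ and $\lambda\to\infty$, it follows that $\ell\lambda J_0\to0$.

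In $J_1$, symmetry lets us assume that $Y_1$ is the largest value, at the cost of a factor $n$. Let $D'$ and $R_1'$ denote the products over $i\ge2$, and let $Y'=\max(N,Y_2,\dots,Y_n)$. For $y>N$,
$$\frac{(1+y)^2}{(1+2y)y^3}\le\frac{(1+1/N)^4}{2(1+y)^2}.$$
We integrate over $z=1+Y_1$ and use $\int_0^\infty(1-c/z)_+^2z^{-2}dz=1/(3c)$. For $\lambda>N$ this gives
$$\begin{aligned}J_1&\le\frac{(1+1/N)^4}{2\ell}\,E_0\Big[D'\int_{Y'}^\infty\Big(1-\frac\lambda{R_1'z}\Big)_+^2\frac{dz}{z^2}\Big]\\&\le\frac{(1+1/N)^4}{2\ell\lambda}\Big\{\frac13E_0[D'R_1';Y'\le\lambda]+E_0[D';Y'>\lambda]\Big\}.\end{aligned}$$
By (2.5), the first expectation is at most
$$\{1+E_0[(1+Y)V;Y\le\lambda]\}^n\le\sqrt e+o(1).$$
By (2.4), the second is at most $nE_0[1+V;Y>\lambda]\,e^{nE_0V}=o(1)$. Letting $n\to\infty$ and then $N\to\infty$ proves (2.7).

*Step 4: conclusion.* We may assume that the maximal bias is at most $L\tau^2$. Under $p_j$ we have $G(\tau)=j\theta\tau+L\tau^2/2$, so $E_jU=j\theta\tau+O(\tau^2)$. Condition (2.1) at $p_2$ gives $E_2U^2\le(1+o(1))\Lambda\tau^2/n$. Together with (2.7), this yields
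$$J\,E_2U^2\le(1+o(1))\frac{\sqrt e\,\Lambda\theta^2\tau^2}{6L\lambda}=\Big(\frac49+o(1)\Big)\theta^2\tau^2.$$
The last term in (2.6) is $O(\lambda^{-1/4}\theta\tau)$. Thus (2.6) gives $\lambda E_0U\ge(1/3-o(1))\theta\tau$, that is, $E_0U\ge(1-o(1))L\tau^2$. The true value under $p_0$ is $L\tau^2/2$, and (2.3) follows. □

**Remark 2.2.** *The theorem remains true under the restriction $f(1)\ne0$ made in [1]. The proof needs only an upper bound on $E_0U$ at $p_0$. By Fatou's lemma, this follows from the bias bound at $p_0(1+\varepsilon y)$ as $\varepsilon\downarrow0$.*

### 2.2. Rescaled Triangular Kernel Estimator.

We first introduce two linear statistics. Let $e_0,\dots,e_m$ be bounded functions supported on $[1,2]$ with $\int x^ie_j(x)dx=\mathbf 1(i=j)$ for $0\le i,j\le m$. Suppose that the $S_i$ form either a sample of size $\nu$ or a Poisson process of intensity $\nu p$. For $2H\le\delta$ put
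$$\hat P_H(s)=\frac1{\nu H}\sum_i\sum_{j=0}^m(s/H)^je_j(S_i/H).$$
By Remark 2.1, there is a constant $C_1$ such that, for $0\le s\le H$,
$$|E\hat P_H(s)-p(s)|\le C_1H^\beta,\qquad\nu\operatorname{Var}\hat P_H(s)\le C_1(1+a/H).\tag{2.8}$$

For $H_1<H_2\le\delta/2$ and $\mathcal L=\log(H_2/H_1)$, put
$$\hat a=\frac1\nu\sum_i\varphi(S_i),\qquad\varphi(s)=\frac1{\mathcal L}\Big\{\frac{\mathbf 1(H_1\le s<H_2)}s-\sum_{j=1}^m\frac{1-(H_1/H_2)^j}{jH_2}\,e_j(s/H_2)\Big\}.$$
Then $\int\varphi=1$ and $\int s^j\varphi=0$ for $1\le j\le m$. The function $\varphi$ is supported on $[H_1,2H_2]$, and
$$|\varphi(s)|\le\frac C{\mathcal Ls},\qquad\int s\varphi^2=\frac1{\mathcal L}+O(\mathcal L^{-2}),\qquad E\hat a=a+O(H_2^\beta).\tag{2.9}$$

When $f(1)$ appears to be small, our estimator uses a triangular kernel whose width is a truncated exponential function of $\hat a$. A random width creates bias of its own. We cancel this bias by rescaling the data with a factor obtained from Stein's equation.

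**Theorem 2.2.** *Assume $A_2$ and $\Lambda\to\infty$. For large $n$ there is a proper estimator that satisfies (2.1) for all $f\in\Sigma$ and whose maximal bias over $\Sigma$ is at most*
$$(1+o(1))\,\frac{32L^2}{81e\,\Lambda^2\,n\,(1-1/\beta)\log n}+C_2h^{\beta+1}.\tag{2.10}$$
*The constant $C_2$ depends only on $\Sigma$ and $\alpha$.*

*Proof.* Fix $0<\varepsilon<(1-1/\beta)/8$. The positive constants $c,C$ may depend on $\varepsilon$ and change from line to line. All bounds are uniform over $\Sigma$. A quantity is called *negligible* if it is $O(n^{-r})$ for every $r$.

*Step 1: the width function.* Let $\xi$ be standard normal and $w_*(z)=\exp(z/\sqrt2-1/4)$. Then $Ew_*(\xi)=1$, and for $\mu\ge0$
$$\mu E\frac1{w_*(\mu+\xi)}=\mu e^{1/2-\mu/\sqrt2}\le\sqrt{2/e}.$$
The function $w_R(z)=R^{-1}+\min\{w_*(z),R(1+|z|)\}$ is Lipschitz and bounded away from zero. It satisfies
$$Ew_R(\xi)\le1+R^{-1},\qquad\frac1{w_R(z)}\le\frac1{w_*(z)}+\frac1{R(1+|z|)}.$$
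Also $\mu E(1+|\mu+\xi|)^{-1}\le2$, because $\mu\le|\mu+\xi|+|\xi|$. So for a large fixed $R$, the function $w=w_R/Ew_R(\xi)$ satisfies
$$Ew(\xi)=1,\qquad\sup_{\mu\ge0}\,\mu E\frac1{w(\mu+\xi)}\le(1+\varepsilon)\sqrt{2/e}.\tag{2.11}$$
The function $q(z)=e^{z^2/2}\int_z^\infty(w(x)-1)e^{-x^2/2}dx$ solves Stein's equation
$$zq(z)-q'(z)=w(z)-1.\tag{2.12}$$
Since $w$ is Lipschitz, both $q$ and $q'$ are bounded [3, Lemma 2.4].

*Step 2: the estimator.* Put $\nu=(1-2\varepsilon)n$, and let $N_0,N_1$ be independent Poisson variables with means $\varepsilon n$ and $\nu$. Suppose for now that the sample is unlimited. The first $N_0$ observations form the pilot sample and the next $N_1$ form the main sample. These are independent Poisson processes. Set
$$\zeta=n^{-1/2}\log^2n,\quad H=\max(1,4C_1/\alpha)\,h,\quad H_1=n^{-1/2+\varepsilon},\quad H_2=n^{-1/(2\beta)-\varepsilon},$$
$$\sigma^2=\frac L\nu\int s\varphi^2,\qquad\tau=(1+\varepsilon)^2\,\frac n\nu\,\frac49\sqrt{\frac2e}\;\frac\sigma\Lambda.$$
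From the pilot sample compute $\tilde a=\hat P_H(0)$, and let $\tilde b$ be the point of $[0,L]$ nearest to $\hat P_H'(0)$. From the main sample compute
$$U(t)=\int_0^{\min(t,t_*)}\hat p(s)\,ds+\frac1\nu\#\{i:t_*<S_i<t\},\qquad0\le t\le h,\tag{2.13}$$
where $t_*$ and $\hat p\ge0$ are defined as follows.

- *Case I: $\tilde a>\zeta$.* Take $t_*=\tilde a/(3C_0)$ and $\hat p=(\hat P_H)_+$.
- *Case II: $\tilde a\le\zeta$.* Take $t_*=\zeta\log n/\Lambda$. Let $Z$ be $\hat a/\sigma+(1-\tilde b/L)^{1/2}\xi$ clipped to $[-\log^3n,\log^3n]$, with $\xi$ independent of everything else. Put
$$u=3\tau w(Z),\qquad\rho=1-\frac{\tilde b\tau}\sigma q(Z),\qquad\Delta_u(x)=\frac2u\Big(1-\frac xu\Big)\mathbf 1(0\le x\le u),$$
$$W_s(r)=\rho^2\Delta_u\big(\rho r-(s-\tau)_+\big),\qquad\hat p(s)=\frac1\nu\sum_iW_s(S_i).$$

Note that $\rho=1+O(1/\Lambda)$. Given the pilot sample and $t>t_*$, the count term in (2.13) is unbiased for $G(t)-G(t_*)$ and has variance at most $G(t)/\nu$.

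*Step 3: the pilot estimates.* Let $\bar a=\max(a,\zeta)$. The summands of $\hat P_H(s)$ are $O(1/(nh))$, and $H^\beta=o(n^{-1/2})$ by $A_2$. For either sample and $s\le h$, (2.8) and Bernstein's inequality give
$$P\big(|\hat P_H(s)-p(s)|>\bar a/4\big)\le2e^{-c\min(n\zeta^2,\,nh\zeta)},\tag{2.14}$$
which is negligible.

Suppose that $a\le2\zeta$. Then $\hat P_H'(0)$ has bias $O(h^{\beta-1})$, and its variance and summands are $O(1/(nh^2))$. Also $p(h)\ge0$ and (2.2) give $b\ge-2\zeta/h-C_0h^{\beta'-1}$. Bernstein's inequality now shows that $|\tilde b-b|\le n^{-c}$, except with negligible probability.

In Steps 4 and 5 we condition on a pilot sample for which $|\tilde a-a|\le\bar a/4$ and, if $a\le2\zeta$, also $|\tilde b-b|\le n^{-c}$.

*Step 4: Case I.* Here $\bar a\le4a/3$ and $2a/3\le\tilde a\le4a/3$. By (2.2), $p(s)>a/2$ for $s\le\min(t_*,h)$. For such $s$, (2.14) and the Cauchy–Schwarz inequality show that the negative part of $\hat P_H(s)$ has negligible mean. The bias of $U(t)$ is therefore at most $C_1hH^\beta$ plus a negligible term.

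If $t>t_*$, then $a\le Ct$, and so $G(t)\le Ct^2$. Using $|\hat p-p|\le|\hat P_H-p|$, (2.8) and $\nu\ge n/2$, we obtain for all $t\le h$
$$nE(U(t)-G(t))^2\le t^2(4C_1a/H+C)\le t^2(\alpha a/h+C).\tag{2.15}$$

*Step 5: Case II.* Here $a\le2\zeta$, so $\mu:=a/\sigma=O(\log^{5/2}n)$. By (2.2) and (2.9), $\hat a/\sigma$ has mean $\mu+O(n^{-c})$, summands $O(n^{-c})$, and variance
$$\frac{b\int s\varphi^2+O(\zeta/H_1+H_2^{\beta'-1})}{L\int s\varphi^2}=\frac bL+O(n^{-c}).$$
A compensated Poisson integral of a function $\psi$ with $\int\psi^2=1$ is within Wasserstein distance $\int|\psi|^3$ of $N(0,1)$, where the integrals are taken against the intensity measure [13, Section 3]. By scaling, a Poisson sum with summands bounded by $\eta$ is within distance $\eta$ of the normal law with the same mean and variance. Adding the independent normal term and clipping, we get
$$d_W\big(Z,N(\mu,1)\big)=O(n^{-c}),\qquad E(Z-\mu)^2=O(1).\tag{2.16}$$

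For $s\le t_*$, the function $W_s$ is supported on $[0,C\tau\log^4n]\subset[0,H_1)$. The main sample points in $[0,H_1)$ are independent of $Z$. Direct integration gives
$$\int W_s=\rho,\qquad\int rW_s(r)\,dr=(s-\tau)_++\tau w(Z),\qquad\int W_s^2=\frac{4\rho^3}{9\tau w(Z)}.\tag{2.17}$$
We have $a\rho=a-\tilde b\tau\mu q(Z)$. So (2.2) and (2.17) give
$$E[\hat p(s)\mid Z]=p(s)+b(\tau-s)_++b\tau\,\Gamma(Z)+O(\tau n^{-c}),\tag{2.18}$$
where, by (2.12),
$$\Gamma(z):=w(z)-1-\mu q(z)=(z-\mu)q(z)-q'(z).$$
The second expression shows that $\Gamma$ has mean zero under $N(\mu,1)$ and that $E\Gamma(Z)^2=O(1)$. The first shows that $\Gamma$ has Lipschitz constant $O(1+\mu)$. Hence $E\Gamma(Z)=O(n^{-c})$ by (2.16). Integrating (2.18) and using $t_*=O(\tau\log^4n)$, we find
$$|EU(t)-G(t)|\le(1+o(1))\,L\tau^2/2,\qquad t\le h.\tag{2.19}$$

Next let $t\le t_*$ and $\Omega_t=\int_0^tW_s\,ds$. Since $w$ is bounded away from zero, $0\le\Omega_t\le C\min(1,t/u)$. By (2.17), $\int r\Omega_t\le t(t+u)$. It follows that $\int r\Omega_t^2\le Ct^2$. Minkowski's inequality, (2.2) and (2.17) then give
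$$\nu\operatorname{Var}(U(t)\mid Z)=\int\Omega_t^2\,p\le t^2\Big\{\frac{4\rho^3\sigma}{9\tau}\,\frac\mu{w(Z)}+C\Big\}.$$
By (2.18), $E[U(t)\mid Z]-G(t)$ has second moment $O(\tau^2t^2)=o(t^2/n)$. The function $1/w$ is Lipschitz. So (2.11), (2.16) and the definition of $\tau$ yield
$$nE(U(t)-G(t))^2\le\frac{1+o(1)}{1+\varepsilon}\,\Lambda t^2.\tag{2.20}$$
For $t>t_*$ we have $G(t)\le t^2(2\Lambda/\log n+C_0)=o(\Lambda t^2)$. By Minkowski's inequality, (2.20) therefore holds for all $t\le h$.

*Step 6: return to the given sample.* For every pilot sample,
$$U(t)\le CnN_1t,\qquad U(h)\le\frac C\nu\#\{i:S_i\le2H\}.$$
The second bound shows that $P(U(h)>1)$ is negligible, and so is $P(N_0+N_1>n)$. The first bound shows that an event of negligible probability contributes a negligible multiple of $t$ to the mean, and of $t^2$ to the mean squared error. This applies in particular to the pilot samples excluded in Step 3.

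Replace $U$ by $\min(U,1)$, and by 0 when $N_0+N_1>n$. Define
$$T(1-t)=1-E[U(t)\mid X_1,\dots,X_n].$$
This estimator is proper and not randomized. The conditioning preserves the mean and does not increase the variance. By (2.15) and (2.20), $T$ satisfies (2.1) for large $n$. By Step 4 and (2.19), its maximal bias is at most $(1+o(1))L\tau^2/2+C_1hH^\beta$.

Finally, $\mathcal L=\{(1-1/\beta)/2-2\varepsilon\}\log n$, so (2.9) gives
$$\frac{L\tau^2}2=(1+O(\varepsilon)+o(1))\frac{32L^2}{81e\,\Lambda^2n(1-1/\beta)\log n}.$$
Letting $\varepsilon$ tend to zero slowly enough proves (2.10). □

### 2.3. Exact Order and Exact Constant.

Let $B_n$ be the infimum of the maximal bias over $\Sigma$ among estimators $T\le1$ that satisfy (2.1) on $\Sigma$. Let $B_n^\circ$ be the same infimum without the restriction $T\le1$.

**Theorem 2.3.** *Assume $A_1$ and $A_2$.*

*(i) There is a constant $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$ and $\Lambda h=O(1)$, then*
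$$B_n\asymp h^{\beta+1}+\frac1{\Lambda^2n\log n},\qquad\text{whereas}\qquad B_n^\circ\asymp h^{\beta+1}.$$

*(ii) If $\kappa>1/(\beta+1)$, $\Lambda\to\infty$ and $\log\Lambda=o(\log n)$, then*
$$B_n\sim\frac{32}{81e}\,\frac\beta{\beta-1}\,\frac{L^2}{\Lambda^2n\log n}.$$

*Both statements about $B_n$ remain true if only proper estimators are allowed.*

*Proof.* Part (ii) follows at once from Theorems 2.1 and 2.2.

For (i), we first note that for some $\Lambda_0$ and $n_0$, both theorems hold for all $n\ge n_0$ and $\Lambda_0\le\Lambda\le\sqrt n$, with the factors $1\mp o(1)$ replaced by $1/2$ and $2$. Otherwise there would be counterexamples along a sequence with $n\to\infty$ and $\Lambda\to\infty$. Since $B_n\ge B_n^\circ$, it remains to prove $B_n^\circ\asymp h^{\beta+1}$. This part is standard [5, 10].

For the upper bound, take $U(t)=\int_0^t\hat P_H$, with $H$ a large multiple of $h$, and apply (2.8) with $\Lambda_0\ge C_1$.

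For the lower bound, let $t=\eta h$ with $\eta$ small and fixed. Compare the densities $1$ and $1+ct^\beta\phi(s/t)$, which both lie in $\Sigma$ for small $c$. Their values of $G(t)$ differ by $ct^{\beta+1}$. Since $nt^{2\beta+1}\to0$, the $\chi^2$ divergence between the two laws of the sample is $O(nt^{2\beta+1})$. By the Cauchy–Schwarz inequality and (2.1), the two means of $U(t)$ differ by at most $C\sqrt\eta\,t^{\beta+1}$, with $C$ independent of $\eta$. For small $\eta$, one of the two biases is at least $ct^{\beta+1}/4$. □

## 3. COMPARISON WITH THE REFLECTION TRANSFORMATION ESTIMATOR

We take the Epanechnikov kernel, as in the numerical work of [1]. Put $\gamma(s)=1-g(1-s)$, so that $s\le\gamma(s)\le2s$. By the symmetry of $k$,
$$1-\hat F_n(1-t)=\frac1n\sum_{i=1}^n\omega_t(S_i),\qquad\omega_t(s)=K\Big(\frac{\gamma(s)+t}h\Big)-K\Big(\frac{\gamma(s)-t}h\Big).$$
For $t\le h$,
$$c\,\frac th\,\mathbf 1(s\le h/8)\le\omega_t(s)\le C\,\frac th\,\mathbf 1(s\le2h).$$
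Together with (2.2), the upper bound proves (1.2) on $\Sigma$.

On $\Sigma_0$, the bounds $p(s)\ge Ls/2$ and $p(s)\ge a-C_0s$ give $p(s)\asymp a+s$ for $s\le\delta$. Also $(E\omega_t)^2\le G(2h)E\omega_t^2=o(E\omega_t^2)$. Hence, uniformly in $f\in\Sigma_0$ and $t\le h$,
$$n\operatorname{Var}_f\hat F_n(1-t)\asymp t^2(1+a/h).\tag{3.1}$$

**Theorem 3.1.** *Let $h\asymp n^{-1/3}$, let $k$ be the Epanechnikov kernel, and fix any $Q>0$.*

*(i) Let $\beta>2$. Among estimators $T\le1$ with $\operatorname{Var}_fT(x)\le Q\operatorname{Var}_f\hat F_n(x)$ for all $f\in\Sigma_0$ and $x\in[1-h,1]$, the least maximal bias over $\Sigma_0$ has exact order $h^3/\log n$.*

*(ii) Let $\beta>4$. Among estimators $T\le1$ with $\sup_\Sigma\operatorname{Var}_fT(x)\le Q\sup_\Sigma\operatorname{Var}_f\hat F_n(x)$ for all $x\in[1-h,1]$, the least maximal bias over $\Sigma$ has exact order $h^5/\log n$.*

*Both orders are attained by proper estimators.*

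*Proof.* We begin with (ii). The uniform density lies in $\Sigma_0$, so (1.2) and (3.1) give $\sup_\Sigma n\operatorname{Var}_f\hat F_n(1-t)\asymp t^2/h$. For the lower bound, apply Theorem 2.1 with $\Lambda=C/h$ and $C$ large. For the upper bound, apply Theorem 2.2 with $\Lambda=c/h$ and with $c,\alpha$ small. Both bounds have order $h^2/(n\log n)\asymp h^5/\log n$.

In (i), (1.2) shows that $T$ satisfies (2.1) on $\Sigma_0$ for some constants $\alpha$ and $\Lambda\ge\Lambda_0$. The uniform version of Theorem 2.1, noted in the proof of Theorem 2.3, gives the lower bound $c/(n\log n)\asymp h^3/\log n$.

For the upper bound in (i), choose $\varepsilon>0$ with $(1-\varepsilon)\beta>2$. Take $H_1=h$ and $H_2=h^{1-\varepsilon}$. From the whole sample, form
$$\bar p(s)=\hat a+\hat P_{H_2}(s)-\hat P_{H_2}(0),\qquad U(t)=\min\Big\{1,\int_0^t\bar p(s)_+\,ds\Big\}.$$
For $s\le h$, every term of $\hat P_{H_2}(s)-\hat P_{H_2}(0)$ carries a factor $s/H_2\le h^\varepsilon$. As in (2.8) and (2.9), $\bar p(s)$ therefore has bias $O(H_2^\beta)$ and variance at most
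$$v^2=\frac{C(1+a/h)}{n\log n}.$$
A map with Lipschitz constant 1 does not increase variance, so $\operatorname{Var}U(t)\le t^2v^2$. By (3.1), this is $O(1/\log n)$ times the variance of $\hat F_n(1-t)$. The variance condition thus holds for large $n$.

The summands of $\bar p(s)$ are $O(1/(nh))=o(v)$, so its fourth central moment is $O(v^4)$. Since $p(s)\ge c(a+s)$, taking the positive part changes the mean of the integral by at most
$$ChH_2^\beta+C\int_0^h\min\Big\{v,\frac{v^4}{(a+s)^3}\Big\}ds\le ChH_2^\beta+C\min\Big(v^2,\frac{v^4}{a^2}\Big).$$
The first term is $o(1/(n\log n))$ by the choice of $\varepsilon$. The second is $O(1/(n\log n))$: use $v^2$ when $a\le h$, and $v^4/a^2$ when $a>h$. Finally, truncation at 1 changes the mean by at most $E(\int_0^h|\bar p|)^4=O(h^4)$. □

## 4. CONCLUSIONS

For sufficiently smooth densities, the boundary bias $h^2$ of the reflection transformation estimator can be lowered without giving up its range or its variance, but only by a limited amount. For $h\asymp n^{-1/3}$, under the conditions of Theorem 3.1, the limit is $h^3/\log n$ when variances are compared density by density, and $h^5/\log n$ when they are compared in the worst case. The obstruction comes from densities that are linear near the endpoint and whose value there is at most of order $(n\log n)^{-1/2}$.

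These are worst-case statements about bias. They do not exclude higher orders at a fixed density with $f(1)>0$. Nor do they imply a loss in mean squared error, which truncation to $[0,1]$ never increases. The exact constant is established under the conditions of Theorem 2.3(ii). When $\Lambda$ is a power of $n$, the leading terms in (2.3) and (2.10) differ by the bounded factor $1+\beta\log\Lambda/((\beta-1)\log n)$, and we have not determined the constant in that case or for bounded $\Lambda$.
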